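# A short proof of the convexificator formula for the normal cone of a convex feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a convex set with nonempty interior in $\mathbb R^n$, defined by finitely many inequalities whose functions may be nonconvex and discontinuous. Suppose that, at a feasible point, the active constraints have upper regular convexificators not containing the origin and the inactive ones are upper semicontinuous. Kabgani, Soleimani-damaneh and Zamani proved that the normal cone is then the closed convex cone generated by these convexificators. We give a short proof of their theorem under the same assumptions, by normalizing the convexificators and taking the point of least norm in one compact convex set. The proof uses no tangent cones, polarity or perturbation of directions. It also gives a formula for the normal cone in which the generated cone need not be closed off, and a KKT condition for objective functions with a bounded upper regular convexificator.

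**Keywords** Nonsmooth optimization · Convexificator · Normal cone · KKT conditions

## 1 Introduction

This note is prompted by the main result of Kabgani et al. (2017). It concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I:=\{1,\dots,m\},\tag{1}$$

with $f,g_i:\mathbb R^n\to\mathbb R$. The feasible set

$$K:=\{x\in\mathbb R^n: g_i(x)\le 0,\ i\in I\}$$

is assumed to be convex, but the functions describing it are not.

Lasserre (2010) showed that, for differentiable data and convex $f$, the KKT conditions characterize the minimizers of (1) if Slater's condition holds and active gradients do not vanish. Dutta and Lalitha (2013) treated regular locally Lipschitz constraints, and Martínez-Legaz (2015) treated tangentially convex ones. Kabgani et al. (2017) allowed discontinuous constraints, whose convexificators may be unbounded. Their main result, Theorem 2 of that paper, is the normal cone formula described in the abstract, and they derive KKT conditions from it.

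Related formulas have since been obtained under other hypotheses. Mohebi (2019, Theorem 3.1) works with tangentially convex constraints and assumes Abadie's constraint qualification. Lara and Ramos (2026, Theorem 1) use strong and horizon subdifferentials, and their assumptions include a Slater-type direction and a compactness or closedness condition. For the theorem of Kabgani et al. in full generality, the simplest earlier proof known to us is the original one. Its nontrivial inclusion is obtained in three stages.

1. A ball inside $K$ gives a uniform estimate on the convexificators, which shows that directions toward interior points are strict descent directions for the active constraints.
2. Each direction of the linearized cone is perturbed toward an interior point. Sublinearity of the Dini derivatives and a passage to the limit place it in the closure of the cone of feasible directions.
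3. This closure is identified with the tangent cone. Tangent–normal polarity and the bipolar theorem then give the formula.

We replace this chain by one minimization. Let $U$ be the closure of the set of normalized elements of the active convexificators. For a normal vector $v$, the point $p$ of least norm in $co(U\cup\{-v\})$ must be zero, since otherwise $-p$ would be a feasible direction making an acute angle with $v$. The equation $p=0$ is the required representation of $v$. The only theorem quoted in the proof is that the convex hull of a compact subset of $\mathbb R^n$ is compact. The conclusion is also slightly stronger, because $v$ is obtained as a finite nonnegative combination of elements of $U$ rather than as a limit of combinations.

The individual devices are known. The least-norm argument is the classical proof of Gordan's alternative for compact sets; see Cheney (1966, Chap. 1). Adding limiting directions to an unbounded set is standard (Rockafellar and Wets 1998, Chap. 3), and Luc (2002) used such directions in multiplier rules. We exclude a zero multiplier by the idea in Lasserre (2010, proof of Theorem 2.3). As in Kabgani et al. (2017), we use the easy inclusion, the positive distance of the convexificators from the origin, and the feasibility of strict descent directions. What we add is the observation that, after normalization, Gordan's argument proves the whole theorem, including the unbounded case.

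Sections 2 and 3 fix the notation and the assumptions. Section 4 contains the proof. Section 5 applies the same argument to KKT conditions.

## 2 Preliminaries

We write $co\,A$, $int\,A$ and $cl\,A$ for the convex hull, interior and closure of $A\subseteq\mathbb R^n$, and $cone(A)$ for the set of finite nonnegative combinations of its elements. The norm is Euclidean. The normal cone of the convex set $K$ at $\bar x\in K$ is the closed convex cone

$$N_K(\bar x):=\{v\in\mathbb R^n:\langle v,x-\bar x\rangle\le 0,\ \forall x\in K\}.$$

If $A\subseteq\mathbb R^n$ is nonempty and compact, then so is $co\,A$ (Hiriart-Urruty and Lemaréchal 1993, Theorem III.1.4.3). Hence $co\,A$ has a point $p$ of least norm, and

$$\langle a,p\rangle\ge\|p\|^2,\quad\forall a\in A.\tag{2}$$

To see (2), expand $\|p+t(a-p)\|^2-\|p\|^2\ge 0$ for $t\in(0,1]$, divide by $t$, and let $t\downarrow0$.

## 3 Convexificators and the constraint qualification

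**Definition 1** (Jeyakumar and Luc 1999) A closed set $\partial^*h(\bar x)\subseteq\mathbb R^n$ is an *upper regular convexificator* (URC) of $h:\mathbb R^n\to\mathbb R$ at $\bar x$ if

$$h^+(\bar x;d):=\limsup_{t\downarrow0}\frac{h(\bar x+td)-h(\bar x)}{t}=\sup_{\zeta\in\partial^*h(\bar x)}\langle\zeta,d\rangle,\quad\forall d\in\mathbb R^n.$$

Taking $d=0$ shows that a URC is nonempty. It need not be convex or bounded.

We keep the standing assumptions of Kabgani et al. (2017).

**Assumption 1** The set $K$ is convex and $\bar x\in K$. The active index set $I(\bar x):=\{i\in I:g_i(\bar x)=0\}$ is nonempty, and a URC $\partial^*g_i(\bar x)$ is given for each $i\in I(\bar x)$.

Set

$$\Gamma:=\bigcup_{i\in I(\bar x)}\partial^*g_i(\bar x).$$

**Definition 2** (Kabgani et al. 2017) The *generalized Lasserre constraint qualification* (GLCQ) holds at $\bar x$ if $0\notin\Gamma$.

Under GLCQ, define

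$$\delta:=\inf_{\zeta\in\Gamma}\|\zeta\|,\qquad U:=cl\left\{\frac{\zeta}{\|\zeta\|}:\zeta\in\Gamma\right\}.$$

Then $\delta>0$ because $\Gamma$ is closed, and $U$ is a nonempty compact subset of the unit sphere.

## 4 Characterization of the normal cone

The equality of the first and last sets in the next theorem is Theorem 2 of Kabgani et al. (2017), with the same hypotheses.

**Theorem 1** *Let Assumption 1 hold. Suppose that $int\,K\ne\emptyset$, that GLCQ holds at $\bar x$, and that $g_i$ is upper semicontinuous at $\bar x$ for each $i\notin I(\bar x)$. Then*

$$N_K(\bar x)=cone(U)=cl\,cone\Big(\bigcup_{i\in I(\bar x)}\partial^*g_i(\bar x)\Big).$$

*Proof* Let $x\in K$, $i\in I(\bar x)$ and $\zeta\in\partial^*g_i(\bar x)$. On the segment $[\bar x,x]\subseteq K$ we have $g_i\le0=g_i(\bar x)$, so $\langle\zeta,x-\bar x\rangle\le g_i^+(\bar x;x-\bar x)\le0$. Thus $\Gamma\subseteq N_K(\bar x)$, and

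$$cone(U)\subseteq cl\,cone(\Gamma)\subseteq N_K(\bar x).$$

Fix $y\in int\,K$. A nonzero linear function cannot attain its maximum over $K$ at $y$, so $\langle u,y-\bar x\rangle<0$ for every $u\in U$. Hence

$$0\notin co\,U.\tag{3}$$

Now let $v\in N_K(\bar x)$, and let $p$ be the point of least norm in $co(U\cup\{-v\})$. Suppose that $p\neq0$. By (2), $\langle\zeta,p\rangle\ge\|\zeta\|\,\|p\|^2\ge\delta\|p\|^2$ for all $\zeta\in\Gamma$, so

$$g_i^+(\bar x;-p)\le-\delta\|p\|^2<0,\quad\forall i\in I(\bar x).\tag{4}$$

Therefore $\bar x-tp\in K$ for all small $t>0$: the active constraints hold by (4), and the inactive ones by upper semicontinuity. But (2) with $a=-v$ gives $\langle v,-tp\rangle\ge t\|p\|^2>0$, which contradicts $v\in N_K(\bar x)$.

So $p=0$, that is, $\lambda v=(1-\lambda)b$ for some $\lambda\in[0,1]$ and $b\in co\,U$. By (3), $\lambda>0$, and hence $v\in cone(U)$. □

The formula $N_K(\bar x)=cone(U)$ also recovers the two cases in which Kabgani et al. (2017, Remark 2 and Corollary 1) remove the closure.

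**Corollary 1** *Under the hypotheses of Theorem 1, suppose that for each $i\in I(\bar x)$, either $\partial^*g_i(\bar x)$ is bounded or $cone(\partial^*g_i(\bar x))$ is closed. Then $N_K(\bar x)=cone(\Gamma)$.*

*Proof* In either case, $cone(\partial^*g_i(\bar x))$ contains the closure of $\{\zeta/\|\zeta\|:\zeta\in\partial^*g_i(\bar x)\}$; in the bounded case this set is already compact. As $I(\bar x)$ is finite, $U\subseteq cone(\Gamma)$. Now apply Theorem 1. □

In general, the closure in the definition of $U$ is needed.

*Example 1* Take the constraint function of Kabgani et al. (2017, Example 1),

$$g(x)=\begin{cases}x_1+x_2,& x_1,x_2\le0,\\ \sqrt{|x_1|}+\sqrt{|x_2|},&\text{otherwise},\end{cases}$$

and $\bar x=0$. Then $K=(-\infty,0]^2$, and $\Gamma=[1,\infty)^2$ is a URC of $g$ at $\bar x$. The set $cone(\Gamma)=(0,\infty)^2\cup\{0\}$ misses the normals $(1,0)$ and $(0,1)$. The set $U$ is the closed quarter circle joining them, and $cone(U)=[0,\infty)^2=N_K(\bar x)$.

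## 5 KKT condition

Replacing $\{-v\}$ by a bounded URC of the objective function gives a multiplier rule. The second assertion below is Corollary 2 of Kabgani et al. (2017).

**Theorem 2** *Under the hypotheses of Theorem 1, suppose that $\bar x$ solves (1) and that $f$ has a bounded URC $\partial^*f(\bar x)$ at $\bar x$. Then*

$$0\in co(\partial^*f(\bar x))+cone(U).\tag{5}$$

*If, in addition, $cone(\Gamma)$ is closed, then there are $\lambda_i\ge0$, $i\in I(\bar x)$, with*

$$0\in co(\partial^*f(\bar x))+\sum_{i\in I(\bar x)}\lambda_i\,co(\partial^*g_i(\bar x)).\tag{6}$$

*Proof* The set $U\cup\partial^*f(\bar x)$ is compact. Let $p$ be the point of least norm in its convex hull. If $p\ne0$, then (4) holds as before, and $\bar x-tp\in K$ for all small $t>0$. By (2), $f^+(\bar x;-p)\le-\|p\|^2<0$, which contradicts the optimality of $\bar x$.

Hence $0=\lambda\eta+(1-\lambda)b$ for some $\lambda\in[0,1]$, $\eta\in co(\partial^*f(\bar x))$ and $b\in co\,U$. By (3), $\lambda>0$, and division by $\lambda$ gives (5). If $cone(\Gamma)$ is closed, it equals $cone(U)$ by Theorem 1. Grouping the terms of a nonnegative combination of elements of $\Gamma$ by constraint then gives (6). □

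The boundedness of $\partial^*f(\bar x)$ cannot be dropped, even if a closure is taken in (5).

*Example 2* Let $g(x)=x_1^2-x_2$ be the only constraint, and let $f(x)=x_1$ for $x_2\le0$ and $f(x)=1$ for $x_2>0$. Then $\bar x=0$ solves (1), and the hypotheses of Theorem 1 hold with $\Gamma=\{(0,-1)\}$. The derivative $f^+(0;d)$ equals $d_1$ if $d_2\le0$ and $+\infty$ otherwise, so $\partial^*f(0)=\{1\}\times[0,\infty)$ is a URC. However,

$$co(\partial^*f(0))+N_K(0)=\{1\}\times\mathbb R$$

is closed and does not contain the origin. Thus Theorem 4 of Kabgani et al. (2017), which asserts $0\in cl\big(co(\partial^*f(\bar x))+N_K(\bar x)\big)$ at a minimizer for an arbitrary URC, needs a further hypothesis such as boundedness. Their Theorem 2 and Corollary 2, proved above, are unaffected.
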